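# Resolvent limits and near-optimal random architectures for sensor/actuator selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the closed-loop variance of a linear system can be made with $k$ actuators when disturbances enter through the candidate input channels. We show that every feedback gain of rank $k$ costs at least an explicit integral of the singular values of the resolvent. For every plant, stable or not, this bound is attained within a factor $1+\epsilon$ by $k$ times two logarithmic factors as many actuators, whose shapes are random signs. For spatially invariant plants, a random subset of the given actuators of the same size is within $1+\epsilon$ of the best subset of size $k$, for any price of control. These are the plants on which group-sparsity relaxations retain either all actuators or none. Neither logarithm can be removed from the selection result. Dual statements hold for Kalman filtering and for low-complexity stochastic modeling.

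## I. Introduction

The design of a large-scale control system begins with deciding how many sensors and actuators to use and where to put them. Zare, Mohammadi, Dhingra, Georgiou, and Jovanović [1] treat this choice, together with a related covariance completion problem, by convex regularization, and they solve the resulting programs efficiently. Their analysis concerns the convex surrogate. It leaves open what the best $k$ actuators can achieve, and whether a tractable procedure comes close.

The present paper answers these questions up to logarithmic factors in the number of actuators. The answer is governed by the numerical rank of the frequency response at each individual frequency. The dominant directions may change arbitrarily with frequency, while the actuators are fixed and the controller is causal. We show that these two restrictions together cost only logarithmic factors.

In Section II, we discuss the motivation and earlier work. In Section III, we formulate the problem and introduce the resolvent bound. Section IV contains the main result, and Section V gives examples that delimit it. Section VI concludes the paper. Sensor selection and the technical proofs are in the appendix.

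## II. Motivating applications and contribution

### A. Low-rank frequency responses

The resolvent of a shear flow is often close to a low-rank matrix at each frequency, and so is the spectral density of its velocity field [2], [3]. This structure has been used to compute estimators and controllers [4], [5]. A related line of work seeks stochastic models with few input channels [6].

It is not evident that low rank at each frequency implies that few devices suffice. The dominant singular vectors can sweep the whole state space as the frequency varies. In that case the Gramians, on which balanced placement methods rely [7], need not have any decaying eigenvalues. Moreover, inverting the plant frequency by frequency does not give a causal controller.

### B. Sensor and actuator selection

In general, selection for steady-state Kalman filtering admits no constant-factor approximation unless P = NP [8]. Greedy methods have guarantees that depend on how close the instance is to being supermodular [9], [10]; see [11], [12] for recent surveys. Sparse time-varying schedules are constructed in [13]. The random sampling bounds of [14] approximate the whole information matrix, and therefore require at least as many samples as its rank. The gap between low-rank actuator design and its convex relaxation is studied in [15] for Gramian criteria.

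Spatially invariant systems [16] are a particular difficulty for convex methods. Suppose that the plant is invariant under a group that permutes the candidate actuators transitively. With equal weights, the objective of [1, Problem 2] is invariant, and it is strictly convex by [1, Proposition 2]. Its minimizer is therefore invariant, so all of its rows have the same norm. The program retains every actuator or none, and iterative reweighting preserves this symmetry.

### C. Main contribution

We give a lower bound on the cost of low-rank feedback and prove that random architectures attain it with logarithmic oversampling. To the best of our knowledge, this is the first relative-error guarantee for fixed actuators in infinite-horizon optimal control that allows unstable dynamics and arbitrarily cheap control with only logarithmic dependence on dimension and loop gain.

The static counterpart of this result is the randomized singular value decomposition [17]. From [18] we borrow the idea of regularizing by the tail of the singular values. The new step is to carry this out under the constraints of causality and closed-loop stability.

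## III. Problem formulation

Consider the system
$$\dot x=Ax+B(u+d),\tag{1}$$
where $x(t)\in\mathbb C^n$, the columns of $B\in\mathbb C^{n\times m}$ are the candidate actuators, and $d$ is white noise with identity covariance. A stabilizing feedback $u=-Kx$ has cost
$$f_r(K):=\lim_{t\to\infty}\mathbf E\,(x^*Qx+r\,u^*u),\qquad Q\succeq0,\quad r>0.\tag{2}$$
This is the setting of [1] with disturbance covariance $V=BB^*$ and control weight $R=rI$. We fix a budget $1\le k\le m$.

**Assumption 1.** (i) No eigenvector of $A$ with eigenvalue on the imaginary axis lies in $\ker Q$. (ii) Some gain $K_0$ of rank at most $k$ is stabilizing.

Condition (ii) is necessary for $k$ actuators to achieve a finite cost.

*Notation.* We write $\int$ for $\frac1{2\pi}\int_{-\infty}^\infty \mathrm d\omega$, with transfer functions evaluated at $s=\mathrm i\omega$. For a matrix, $|X|$ is the spectral norm and $|X|_p$ is the Schatten norm, so $|X|_2$ is the Frobenius norm. For a matrix function, $\|F\|_p^2:=\int|F|_p^2$ and $\|F\|:=\|F\|_2$. Hardy spaces refer to the right half-plane, $P_+$ is the projection of $L_2$ onto $H_2$, and $P_-:=I-P_+$. Operators act on matrix functions column by column. The letter $c$ denotes positive absolute constants whose values may change.

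### A. Architectures

An architecture is a matrix $\Omega$ with $m$ rows. It restricts the input to $u=\Omega w$. Let $J_r(\Omega)$ be the least value of $\lim\mathbf E\,(x^*Qx+r\,w^*w)$ over stabilizing state feedbacks, and let $J_r(\Omega)=\infty$ if there are none. Selecting a subset $\mathcal I$ corresponds to the matrix $E_{\mathcal I}$ of columns of the identity indexed by $\mathcal I$.

**Problem 1.** Determine $J_k^\star:=\min_{|\mathcal I|\le k}J_r(E_{\mathcal I})$, and find a small architecture whose cost is close to it.

### B. Closed-loop responses

Let $G(s):=Q^{1/2}(sI-A)^{-1}B$. A stabilizing gain $K$ has the responses
$$\Psi=-K(sI-A+BK)^{-1}B,\qquad \Phi=G(I+\Psi),\tag{3}$$
and $f_r(K)=\|\Phi\|^2+r\|\Psi\|^2$. Let $\Psi_0,\Phi_0$ correspond to $K_0$, and put $M_0:=I+\Psi_0$.

The inputs that keep the state square integrable form the space
$$\mathcal U:=\{v\in H_2:\ (sI-A)^{-1}Bv\in H_2\}=M_0H_2.$$
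The equality follows from $M_0^{-1}=I+K_0(sI-A)^{-1}B$. We call $\Psi\in H_2$ *admissible* if $(sI-A)^{-1}B(I+\Psi)\in H_2$, or equivalently if $I+\Psi\in M_0(I+H_2)$.

If $\Upsilon\in H_2$ and $\Omega\Upsilon$ is admissible, then
$$J_r(\Omega)\le\|G(I+\Omega\Upsilon)\|^2+r\|\Upsilon\|^2.\tag{4}$$
Indeed, suppose that $z^*A=\lambda z^*$, $\operatorname{Re}\lambda\ge0$, and $z^*B\Omega=0$. Then $z^*B/(s-\lambda)\in H_2$, so $z^*B=0$, and Assumption 1(ii) gives $z=0$. Thus $(A,B\Omega)$ is stabilizable. Completing the square with the stabilizing Riccati solution gives (4).

Our bounds depend on the logarithm of the peak gain
$$\kappa:=\sup_\omega\,\big|\Phi_0^*\Phi_0/r+\Psi_0^*\Psi_0\big|.\tag{5}$$
Any $K_0$ satisfying Assumption 1 may be used in (5), and it need not be known.

### C. The resolvent bound

Let $\sigma_1(\omega)\ge\sigma_2(\omega)\ge\cdots$ be the singular values of $G(\mathrm i\omega)$, padded with zeros. Put $t_k:=\sum_{j>k}\sigma_j^2$, and let $\alpha$ be the sum of the real parts of the unstable eigenvalues of $A$. Define
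$$\mathcal L_k(r):=\int\Big[\sum_{j\le k}r\log\big(1+\sigma_j^2/r\big)+\sum_{j>k}\sigma_j^2\Big]+2r\alpha.\tag{6}$$
For $k=m$, this is the classical formula for the optimal cost with all actuators. For $k<m$, the $k$ strongest directions at each frequency are charged their controlled cost, and the others are charged their open-loop variance. The bound increases with $r$ and decreases with $k$.

### D. Spatial invariance

Our results on subsets use the following symmetry.

**Assumption 2.** There is a group of $m\times m$ permutation matrices $\pi$, each accompanied by a unitary $\Theta_\pi$ that commutes with $A$ and $Q$ and satisfies $\Theta_\pi B=B\pi$. Every orbit of candidates has at least $m_0$ elements.

A scalar field on a periodic lattice of any dimension has $m_0=m$. For vector fields or periodic coefficients, $m/m_0$ is the number of candidates in one cell.

## IV. Random architectures

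We consider two constructions with a size parameter $q$.

- **Random shapes.** The matrix $\Omega\in\mathbb R^{m\times q}$ has independent entries $\pm q^{-1/2}$ with equal probabilities.
- **Random subset.** Each candidate enters $\mathcal I$ independently with probability $p=q/m_0\le1$, and $\Omega=p^{-1/2}E_{\mathcal I}$.

Both satisfy $\mathbf E\,\Omega\Omega^*=I$. Assumption 1 is in force throughout, and $0<\epsilon,\delta<1$. The propositions are proved in the appendix.

### A. Lower bounds

**Proposition 1.** (a) Every stabilizing gain $K$ of rank at most $k$ satisfies $f_r(K)\ge\mathcal L_k(r)$.

(b) Under Assumption 2, $\mathcal L_k(r')\le(1+\epsilon)J_k^\star$ whenever $r'\le\epsilon^3rm_0/(4k)$.

Part (b) accounts for the fact that $k$ out of $m_0$ equivalent actuators have only a fraction $k/m_0$ of the available control authority.

### B. Leverage of a feedback loop

Let $F$ be a matrix function whose graph $\mathcal B_F:=\{(Fv,v):v\in\mathcal U\}$ is a closed subspace of $L_2\oplus H_2$. Let $\mathcal K_F$ be the orthogonal complement of the graph, and let $\iota:=\left[\begin{smallmatrix}0\\ I\end{smallmatrix}\right]$. The operator $L_F:=\iota^*P_{\mathcal K_F}\iota$ on $H_2$ satisfies
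$$\langle y,L_Fy\rangle=\min_{v\in\mathcal U}\ \|Fv\|^2+\|v-y\|^2.\tag{7}$$
This is the cost of rejecting a known disturbance $y$. We regard $L_F$ as an $m\times m$ matrix of operators on scalar functions, and call
$$\Lambda_F:=\sum_{i=1}^m(L_F)_{ii}$$
the *total leverage*. It plays the role that the effective dimension plays in static least squares.

The next proposition constructs a frequency-dependent control weight that makes the leverage small while keeping the cost near (6). Put $\Gamma_0:=6k\log(2+\kappa)$.

**Proposition 2.** Let $\Gamma=c\,\epsilon^{-8}\Gamma_0$ with $c$ sufficiently large. There is a scalar rational function $h$ of degree at most $n$, with $h,1/h\in H_\infty$ and $|h|^2\ge r$ on the imaginary axis, such that $\Lambda_{G/h}\preceq c\,\Gamma I$ and
$$\phi:=\min_{\Psi\ \mathrm{admissible}}\|G(I+\Psi)\|^2+\|h\Psi\|^2\ \le\ (1+\epsilon)\,\mathcal L_k(r).\tag{8}$$

A loop with small leverage can be implemented with few random actuators.

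**Proposition 3.** Let $\Omega$ consist of random shapes, or let it be a random subset under Assumption 2. With $\Gamma$ and $\phi$ as in Proposition 2, the inequality $J_r(\Omega)\le\phi/(1-\epsilon)$ fails with probability at most $c\,m^6n^4\exp(-\epsilon^2q/(c\,\Gamma))$.

### C. Near-optimality

We can now state the main result.

**Theorem 1.** There is a constant $c_\epsilon$, depending only on $\epsilon$, such that if
$$q\ \ge\ c_\epsilon\,k\,\log(2+\kappa)\,\log(2mn/\delta),\tag{9}$$
then each of the following holds with probability at least $1-\delta$.

(a) For every plant, $q$ random shapes satisfy
$$J_r(\Omega)\ \le\ (1+\epsilon)\,\mathcal L_k(r)\ \le\ (1+\epsilon)\inf_{\substack{K\ \mathrm{stabilizing}\\ \operatorname{rank}K\le k}}f_r(K).$$

(b) Under Assumption 2, the random subset $\mathcal I$, whose expected size is $qm/m_0$, satisfies
$$J_r(E_{\mathcal I})\ \le\ (1+\epsilon)\,\mathcal L_k(r/p)\ \le\ (1+\epsilon)^2J_k^\star.$$

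One may take $c_\epsilon=c\,\epsilon^{-10}$.

*Proof.* Apply Propositions 2 and 3 with $\epsilon/3$ in place of $\epsilon$. Under (9), they give $J_r(\Omega)\le(1+\epsilon)\mathcal L_k(r)$ with the stated probability. Proposition 1(a) completes part (a).

For part (b), rescaling the command gives $J_r(E_{\mathcal I})=J_{r/p}(\Omega)$. Replacing $r$ by $r/p$ does not increase $\kappa$, so the first inequality follows in the same way. The second follows from Proposition 1(b), since (9) implies $q\ge4k/\epsilon^3$. ∎

**Remark 1.** If $A$ is Hurwitz, then $K_0=0$ gives $\kappa=\sup_\omega\sigma_1^2/r$. If $B=I$, $Q\succ0$, and $J_k^\star<\infty$, the optimal gain for Problem 1 gives
$$\kappa\le4(J_k^\star)^2/(r\lambda_{\min}(Q)).$$
To see this, let $P$ be its Riccati solution and let $x=(\mathrm i\omega I-A+K_0)^{-1}d$. Then $|\Phi_0d|^2+r|\Psi_0d|^2=2\operatorname{Re}x^*Pd\le2|\Phi_0d|\,|Q^{-1/2}Pd|$, and $|P|\le\operatorname{trace}P=J_k^\star$.

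**Remark 2.** In part (b), the selected actuators are not amplified, and the control weight is unchanged. In part (a), effort is charged on the command $w$. The normalization $\mathbf E\,\Omega\Omega^*=I$ does not make $\Omega$ a contraction, so $|u|$ may exceed $|w|$.

The role of this normalization is limited. No $k$ actuators, however strong, reduce the cost below $\int t_k=\lim_{r\to0}\mathcal L_k(r)$. Random shapes approach this limit, and $1/r$ enters their number only through a logarithm.

### D. Comparison with other methods

Theorem 1 requires no search over architectures. A single Riccati equation evaluates a draw and supplies its controller.

For a transitive group, relaxing the selection variables to $[0,1]$ gives the uniform allocation, with value $\mathcal L_m(rm/k)$. This value tends to zero with $r$, whereas $J_k^\star\ge\int t_k$. The tail term in (6) is thus what the relaxation misses, and Theorem 1(b) shows that it is the only missing term up to logarithmic oversampling.

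## V. Examples

### A. Spatially invariant dynamics

Let $A=A^*$ and $B=Q=I$, and order the eigenvalues $\lambda_j$ by increasing modulus. Then
$$\mathcal L_k(\rho)=\sum_{j\le k}\rho\Big(\sqrt{\lambda_j^2+1/\rho}-|\lambda_j|\Big)+\sum_{j>k}\frac1{2|\lambda_j|}+2\rho\alpha.$$
This covers the constant-coefficient Swift–Hohenberg equation on a periodic lattice in any dimension, including its unstable regime.

If at most $k$ eigenvalues exceed $-1$, we may take $K_0$ to be the positive part of $A+I$. This gives $\kappa\le1/r+(1+\lambda_{\max}(A))^2$. Thus (9) does not depend on the fastest decay rate of the discretization.

### B. Frequency-dependent modes

Let $A=\operatorname{diag}(-1+\mathrm ijn)_{j=1}^n$, $B=Q=I$, and $r=n^{-2}$. Both Gramians equal $I/2$. Every unactuated state contributes $1/2$ to the cost, so a subset with cost at most $3$ has at least $n-6$ elements.

On the other hand,
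$$\mathcal L_1(r)\le\mathcal L_n(r)+\int t_1\le2,\qquad \kappa=n^2.$$
By Theorem 1(a), $O(\log^2n)$ random shapes achieve cost at most $3$. The example also shows that, without symmetry, subsets need not approach the resolvent bound.

### C. Necessity of the logarithms

**Proposition 4.** The following occur for plants that satisfy Assumptions 1 and 2 with $m_0=m=n$ and $J_k^\star<\infty$.

(a) There are plants with $n=k^2$ and $\kappa=5$ for which a random subset with $q\le\frac14k\log n$ fails to stabilize with probability tending to one as $k\to\infty$.

(b) For every even $k$, there are plants with arbitrarily large $\kappa$ and $n=O(k^2\log^2\kappa)$ for which $q\le c\,k\log\kappa$ gives $J_r(E_{\mathcal I})\ge18J_k^\star$ with probability at least $0.8$.

## VI. Concluding remarks

The integral (6) describes the trade-off between closed-loop variance and the number of actuators up to logarithmic oversampling. Random shapes attain it for every plant, and random locations attain it for spatially invariant plants. For the latter, optimizing the locations can save only the factors in (9) and the number of candidates per cell, at accuracy $1+\epsilon$.

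We have shown that each logarithm is needed for random subsets, but not that their product is. The dependence on $\epsilon$ has not been optimized. Disturbances that do not enter through the candidate channels, and joint sensor and actuator selection for output feedback, remain open.

## Appendix

### A. Sensor selection and stochastic modeling

Consider $\dot x=A_sx+d$ and $y=\Omega^*Cx+\eta$, where $d$ and $\eta$ are independent white noises with covariances $V_d$ and $rI$. Set $A=A_s^*$, $B=C^*$, and $Q=V_d$, as in [1, Appendix A]. Then $J_r(\Omega)$ is the steady-state mean-square error of the Kalman estimate of $Cx$, so Theorem 1 applies directly.

If $A_s$ is Hurwitz, the $\sigma_j^2$ are the eigenvalues of the spectral density of $Cx$, up to the sign of $\omega$. The innovations form of the filter is then a model with the original generator $A_s$, driven through $q$ white-noise channels. Its output covariance differs from the true one by a positive semidefinite matrix of trace $J_r(\Omega)$. Hence $q$ channels as in (9) reproduce the output covariance within $(1+\epsilon)\mathcal L_k(r)$ in nuclear norm.

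### B. Proof of Proposition 1

Let $\varphi(x):=x-1-\log x\ge0$. We use the following form of the Bode integral [19].

**Lemma 1.** If $\Psi$ is square, stable, rational, and strictly proper, and $S=I+\Psi$, then
$$\|\Psi\|^2=\int\operatorname{trace}\varphi(S^*S)+2\sum_{\det S(z)=0}(\operatorname{Re}z)_+.\tag{10}$$

*Proof.* Write $\det S=\prod_i(s-z_i)/(s-p_i)$ with $\operatorname{Re}p_i<0$. Then
$$\operatorname{trace}\varphi(S^*S)=|\Psi|_2^2+2\operatorname{Re}\operatorname{trace}\Psi-\log|\det S|^2.$$
As principal values,
$$\int2\operatorname{Re}\operatorname{trace}\Psi=\sum_i\operatorname{Re}(p_i-z_i),\qquad \int\log|\det S|^2=\sum_i(|\operatorname{Re}z_i|-|\operatorname{Re}p_i|).$$
Substitution gives (10). ∎

With $X=I+G^*G/r$, we also have the pointwise identity
$$|GS|_2^2+r\operatorname{trace}\varphi(S^*S)=r\log\det X+r\operatorname{trace}\varphi(S^*XS).\tag{11}$$

*Part (a).* Here $\det S=\det(sI-A)/\det(sI-A+BK)$. By (10), $f_r(K)$ equals $2r\alpha$ plus the integral of (11).

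The quadratic forms of $S^*XS$ and $X$ agree on $\ker\Psi$, which has codimension at most $k$. With eigenvalues in decreasing order, this gives $\lambda_j(S^*XS)\ge\lambda_{j+k}(X)\ge1$ for $j\le m-k$. Since $\varphi$ is nonnegative and increases on $[1,\infty)$, expression (11) is at least
$$r\log\det X+r\sum_{j>k}\varphi(1+\sigma_j^2/r).$$
This is the integrand of (6). In particular, $\mathcal L_k(r)$ is finite.

*Part (b).* Let $K$ be stabilizing with at most $k$ nonzero rows. Let $\bar\Psi$ be the group average of $\pi^*\Psi\pi$, and put $\bar S=I+\bar\Psi$.

Since $G\pi=\Theta_\pi G$, we have $|G\bar S|_2\le|GS|_2$. The response $\bar\Psi$ is admissible, so $\bar S$ is $M_0$ times a stable rational matrix. The zeros of $\det\bar S$ therefore include the unstable eigenvalues of $A$, with multiplicity.

Each row of $\bar\Psi$ has squared norm at most $|\bar\Psi|_2^2/m_0$. Thus
$$|\bar\Psi|_2^2=\operatorname{trace}(\bar\Psi^*\Psi)\le\sqrt{k/m_0}\,|\bar\Psi|_2|\Psi|_2.$$
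With $\rho:=rm_0/k$, this and (10) give
$$f_r(K)\ge\int b+2\rho\alpha,\qquad b:=|GS|_2^2+\rho\operatorname{trace}\varphi(\bar S^*\bar S).$$
Because $G\Psi$ has rank at most $k$, we have $b\ge t_k$. Applying (11) to $\bar S$ also gives $b\ge\sum_j\rho\log(1+\sigma_j^2/\rho)$.

Let $\eta=\epsilon^3/4$. It suffices to bound the integrand of $\mathcal L_k(\eta\rho)$ by $(1+\epsilon)b$. There are two cases.

- Suppose $\sigma_k^2\ge\epsilon\rho$. For $x\ge\epsilon$ we have $\eta\log(1+x/\eta)\le\epsilon\log(1+x)$. This holds at $x=\epsilon$ because $\log(1+y)\le\sqrt y$, and beyond that point by comparing derivatives. The first $k$ terms therefore total at most $\epsilon b$, and the others total $t_k\le b$.
- Suppose $\sigma_k^2<\epsilon\rho$. Then $\sigma_j^2\le(1+\epsilon)\rho\log(1+\sigma_j^2/\rho)$ for $j>k$. The first $k$ terms only increase when $\eta\rho$ is replaced by $\rho$. ∎

### C. Factorization and leverage

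We use the following published facts.

**(F1)** If $X$ and $X^{-1}$ are bounded and positive definite on the imaginary axis, then $X=O^*O$ with $O,O^{-1}\in H_\infty$, uniquely up to a constant unitary factor [20]. A bounded positive semidefinite rational matrix of McMillan degree at most $2\nu$ has an outer rational spectral factor of degree at most $\nu$, on either side [21].

**(F2)** Let $1<p<\infty$ and $1/p+1/p'=1$. There are constants $c_p$, independent of the matrix dimensions, such that $\|P_+Y\|_p\le c_p\|Y\|_p$ and
$$\Big|\int\operatorname{trace}(FY)\Big|\le c_p\,\|F\|_{\mathrm{BMO},p}\int|Y|_{p'}\qquad(F\in L_\infty,\ Y\in H_1).$$
Here $\|F\|_{\mathrm{BMO},p}$ is the supremum over intervals of the mean oscillation of $F$ in the norm $|\cdot|_p$. These statements are the UMD property of the Schatten classes and vector-valued $H_1$–BMO duality [22], [23].

Call a measurable $F$ *regular* if $FM_0\in L_2\cap L_\infty$ and $X:=M_0^*(I+F^*F)M_0$ is uniformly positive definite. The function $F$ need not be analytic.

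**Lemma 2.** If $F$ is regular, there is $M=M_0O^{-1}$ with $O,O^{-1}\in H_\infty\cap(I+H_2)$ such that $U:=\left[\begin{smallmatrix}FM\\ M\end{smallmatrix}\right]$ satisfies $U^*U=I$. Moreover, $\mathcal B_F=UH_2$, the columns of $U-\iota$ lie in $\mathcal K_F$, and
$$\|U-\iota\|^2=\int\log\det(I+F^*F)+2\alpha.\tag{12}$$

*Proof.* Factor $X=O^*O$ by (F1). The operator $P_+X$ is invertible on $H_2$, and $X-I\in L_2$. Hence there is $Z\in I+H_2$ with $XZ-I\perp H_2$.

Both $OZ=O^{-*}XZ$ and its adjoint belong to $H_\infty+H_2$, so $OZ$ is constant. In particular $Z$ is bounded, and the constant $Z^*XZ-I$ belongs to $L_2$. Thus $OZ$ is unitary, and we may normalize $O$ so that $O^{-1}=Z$.

It follows that $U^*U=I$ and $\mathcal B_F=UH_2$. Also $U^*(U-\iota)=I-M^*\perp H_2$, which places $U-\iota$ in $\mathcal K_F$.

To prove (12), note that $|U-\iota|_2^2=2\operatorname{Re}\operatorname{trace}(I-M)$. Let $a\to+\infty$ along the real axis. The Poisson formula and monotone convergence give
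$$\|U-\iota\|^2=\lim a\operatorname{Re}\operatorname{trace}(I-M(a))=-\lim\frac a2\log|\det M(a)|^2,$$
where we used $|I-M(a)|_2=o(a^{-1/2})$. On the axis, $|\det M|^{-2}=\det(I+F^*F)$. The inner factor of $\det M$ is the Blaschke product of the unstable eigenvalues of $A$. The Poisson–Jensen formula now gives (12). ∎

Thus $|M|\le1$ and $L_F=I-MP_+M^*$ on $H_2$. For $\operatorname{Re}a>0$, let $g_a(s):=\sqrt{2\operatorname{Re}a}/(s+\bar a)$. Then $\|g_a\|=1$, $|g_a|^2$ is the Poisson kernel at $a$, and $P_+(M^*g_a)=M(a)^*g_a$. Consequently,
$$\min_{v}\ \|Fv\|^2+\|v-g_aI\|^2=m-|M(a)|_2^2,\tag{13}$$
where the columns of $v$ range over $\mathcal U$. The minimum is attained at $v=MM(a)^*g_a$.

Let $\beta(F)$ be the supremum of (13) over $a$. The next lemma shows that these exponential test disturbances control the leverage. For scalar Hankel operators, this principle is due to Bonsall [24].

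**Lemma 3.** Let $F$ be regular and $\beta=\beta(F)$. Then $\Lambda_F\preceq c\beta I$, and
$$\|P_-(M^*g)\|_p\le c\,\beta^{1/p}\|g\|\qquad(p=2,4;\ g\in H_2\text{ scalar}),\tag{14}$$
$$\int|I-M|_2^4\le c\,\beta\,\|U-\iota\|^2.\tag{15}$$

*Proof.* We have $\int|g_a|^2|M-M(a)|_2^2\le m-|M(a)|_2^2\le\beta$. Also $|M-M(a)|_4^4\le4|M-M(a)|_2^2$. Hence $\|M\|_{\mathrm{BMO},p}\le c\beta^{1/p}$ for $p=2,4$. By (F2), for every $Y\in L_2$,
$$\Big|\int\operatorname{trace}\big(P_-(M^*g)\,Y\big)\Big|=\Big|\int\operatorname{trace}\big(M^*\,gP_+Y\big)\Big|\le c\beta^{1/p}\|g\|\,\|Y\|_{p'}.$$
This proves (14). The boundary values satisfy $m-|M|_2^2\le\beta$, so
$$\langle g,\Lambda_Fg\rangle=\int(m-|M|_2^2)|g|^2+\|P_-(M^*g)\|^2\le c\beta\|g\|^2.$$

Finally, take $g=\operatorname{trace}(I-M)$. Since $U-\iota$ lies in $\mathcal K_F$,
$$\|g\|^2=\langle\iota-U,\,P_{\mathcal K_F}\iota g\rangle\le\|U-\iota\|\sqrt{c\beta}\,\|g\|.$$
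Together with $|I-M|_2^2\le2\operatorname{Re}g$, this gives (15). ∎

### D. Proof of Proposition 2

Write $\mathcal L=\mathcal L_k(r)$, $\ell=2k-1$, and $\theta=\Gamma_0/\Gamma\le1$.

*1) The weight.* Let $s_j$ be the $j$th elementary symmetric polynomial in $\sigma_1^2,\sigma_2^2,\dots$. Put $\tau:=(\ell+1)s_{\ell+1}/s_\ell$, and put $\tau:=0$ if $s_\ell\equiv0$. This ratio appears in volume sampling [25]. It satisfies
$$t_\ell\le\tau\le2t_k\le2|\Phi_0|_2^2.\tag{16}$$
The first inequality follows by extending each $\ell$-element index set by one element. For the second, every set of $2k$ indices contains at least $k$ that exceed $k$, so $ks_{\ell+1}\le t_ks_\ell$. The third holds because $G-\Phi_0$ has rank at most $k$.

Every minor of $G$ is a polynomial of degree at most $n$ divided by $\det(sI-A)$. By the Cauchy–Binet formula, $\tau$ is rational in $\omega$ of degree at most $2n$. By (16), it is bounded and vanishes at infinity.

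Let $h$ be the outer function with
$$|h|^2=r+\tau/\Gamma,\qquad h(\infty)=\sqrt r,$$
and let $h_1:=h-\sqrt r$. Applying (10) to $S=h/\sqrt r$ gives
$$\|h_1\|^2\le\int\tau/\Gamma\le2\mathcal L/\Gamma.\tag{17}$$

*2) The leverage.* Let $\Pi(\omega)$ be a measurable choice of the projector onto the $\ell$ leading left singular vectors of $G$, with $\Pi=I$ if $\ell\ge n$. Put
$$F:=G/h,\qquad F_1:=\Pi G/h,\qquad G_t:=(I-\Pi)G.$$
By (16), $|G_t/h|_2^2\le\Gamma$.

Both $F$ and $F_1$ are regular. Indeed, a common null vector $v\ne0$ of $M_0(\mathrm i\omega)$ and $\Phi_0(\mathrm i\omega)$ would make $(\mathrm i\omega I-A+BK_0)^{-1}Bv$ an eigenvector excluded by Assumption 1(i). Together with $M_0(\infty)=I$, this settles $F$. The bound $I+F^*F\preceq(1+\Gamma)(I+F_1^*F_1)$ then settles $F_1$. Let $M,U$ and $M_1,U_1$ be their factors from Lemma 2.

The function
$$F_0:=\begin{bmatrix}\Pi\Phi_0/h\\ \Psi_0\end{bmatrix}$$
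has rank at most $3k$ and satisfies $|F_0|^2\le\kappa$. Factor $I+F_0^*F_0=O_0^*O_0$ by (F1). Substituting $v=y+\Psi_0y$ in (13) for $F_1$ gives
$$
\begin{aligned}
m-|M_1(a)|_2^2&\le2\min_{y\in H_2}\big(\|F_0y\|^2+\|y-g_aI\|^2\big)=2\big(m-|O_0(a)^{-1}|_2^2\big)\\
&\le2\log|\det O_0(a)|^2=2\int|g_a|^2\log\det(I+F_0^*F_0)\le\Gamma_0.
\end{aligned}
$$
Thus $\beta(F_1)\le\Gamma_0$.

Next use $v=M_1M_1(a)^*g_a$ in (13) for $F$. Since $|v|\le|g_a|$, the additional term $\|G_tv/h\|^2$ is at most $\Gamma$. Hence $\beta(F)\le2\Gamma$, and Lemma 3 gives the asserted bound on $\Lambda_F$.

*3) A comparison response.* As $\Psi$ ranges over admissible responses, the pair $(G(I+\Psi),h\Psi)$ ranges over $\{UY-\iota h:\ Y\in\sqrt rI+H_2\}$. The choice $Y=\sqrt rI+P_+(M^*h_1)$ gives
$$e:=UY-\iota h=\sqrt r\,(U-\iota)-P_{\mathcal K_F}\iota h_1.$$
This element lies in $\mathcal K_F$. It is therefore the minimizer in (8), and $\phi=\|e\|^2$.

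Define $Y_1$ and $e_1$ in the same way from $F_1$. By (12), $r\|U_1-\iota\|^2\le\mathcal L-\int t_\ell$. Lemma 3 and (17) then give
$$\|e_1\|\le\Big(\mathcal L-\int t_\ell\Big)^{1/2}+c\sqrt{\theta\mathcal L}.\tag{18}$$

We have $Y_1=\sqrt rI+M_1^*h_1-P_-(M_1^*h_1)$, and
$$\sqrt rI+M_1^*h_1=hI-h_1(I-M_1^*)=hM_1^*+\sqrt r\,(I-M_1^*).$$
At each frequency, choose the expression with the smaller remainder. This gives $Y_1=h\,\Xi+\Delta$, where $|\Xi|\le1$ and
$$|\Delta|_4\le\min\{|h_1|,\sqrt r\}\,|I-M_1|_4+|P_-(M_1^*h_1)|_4.$$
Now use $|I-M_1|_4^2\le2|I-M_1|_2$ and $\min\{|h_1|^2,r\}\le|h_1|^{3/2}r^{1/4}$. Hölder's inequality, (14), (15), and (17) yield
$$\|\Delta\|_4^2\le c\|h_1\|^{3/2}\Big(r\int|I-M_1|_2^4\Big)^{1/4}+c\,\Gamma_0^{1/2}\|h_1\|^2\le c\,\theta^{1/4}\,\Gamma^{-1/2}\mathcal L.\tag{19}$$

The pair $(FM_1Y_1,\ M_1Y_1-hI)$ differs from $e$ by an element of $\mathcal B_F$. It equals $e'+(G_tM_1\Delta/h,\,0)$, where
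$$e':=e_1+(G_tM_1\Xi,\,0).$$
The two terms of $e'$ are pointwise orthogonal, so (18) gives $\|e'\|^2\le(1+c\sqrt\theta)\mathcal L$.

Let $z=FMY$ be the first component of $e$. Taking the inner product of the pair with $e$ gives
$$\phi\le\tfrac12\phi+\tfrac12(1+c\sqrt\theta)\mathcal L+\mathcal E,\qquad \mathcal E:=\int|z|_4\,|G_t/h|_2\,|\Delta|_4.\tag{20}$$

*4) The remainder.* Write $z=z_a-z_b$ with
$$z_a:=FM(\sqrt rI+M^*h_1),\qquad z_b:=FM\,P_-(M^*h_1).$$
By (14) and (17), $\|z_b\|^2\le c\mathcal L$ and $\|z_b\|_4^2\le c\,\Gamma^{-1/2}\mathcal L$. In particular, $\|z_a\|\le\sqrt\phi+c\sqrt{\mathcal L}$.

Also $|z_a|\le3|h|$, so $|z_a|_4^2\le3|h|\,|z_a|_2$. Using $|G_t/h|_2^2\le\Gamma$ and $\|G_t\|^2\le\mathcal L$, we obtain
$$\int|z|_4^2\,|G_t/h|_2^2\le6\sqrt\Gamma\,\|z_a\|\,\|G_t\|+2\Gamma\|z_b\|_4^2\le c\sqrt\Gamma\,(\phi+\mathcal L).$$
By (19) and the Cauchy–Schwarz inequality, $\mathcal E\le c\,\theta^{1/8}(\phi+\mathcal L)$. Inserting this in (20) proves (8) when $\theta$ is a sufficiently small multiple of $\epsilon^8$. ∎

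### E. Proof of Proposition 3

Write $\mathcal K$ and $L$ for $\mathcal K_{G/h}$ and $L_{G/h}$, and extend $L$ by zero to $L_2$. Say that $\Omega$ is *good* for a positive semidefinite operator $L'$ if
$$L'^{1/2}(I-\Omega\Omega^*)L'^{1/2}\preceq\epsilon I.$$
If $TT^*\preceq L'$, then $T=L'^{1/2}T'$ for some contraction $T'$. Goodness for $L'$ therefore implies $T^*(I-\Omega\Omega^*)T\preceq\epsilon I$. In particular, goodness passes to smaller operators.

*1) Goodness for $L$ gives a controller.* Let $\hat D=\operatorname{diag}(I,\Omega\Omega^*)$. Taking $T=\iota^*|_{\mathcal K}$ shows that $P_{\mathcal K}\hat DP_{\mathcal K}\succeq(1-\epsilon)I$ on $\mathcal K$.

Let $e$ be the minimizer in (8), and solve $P_{\mathcal K}\hat Dy=e$ for $y=(y_1,y_2)\in\mathcal K$. Then $\hat Dy-e\in\mathcal B_{G/h}$. Hence $\hat Dy=(G(I+\Psi),h\Psi)$ for an admissible $\Psi=\Omega\Upsilon$, where $\Upsilon=\Omega^*y_2/h$. By (4) and $|h|^2\ge r$,
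$$J_r(\Omega)\le\|y_1\|^2+\|\Omega^*y_2\|^2=\langle y,e\rangle\le\phi/(1-\epsilon).$$

*2) Reduction to finite dimensions.* The stable matrix $\left[\begin{smallmatrix}\Phi_0/h\\ M_0\end{smallmatrix}\right]$ has degree at most $n+n^2$. By (F1), $M$ is rational of degree at most $\nu:=3n^2$.

Let $W:=I-MM^*=NN^*$, with $N$ stable of degree at most $\nu$, and put $\tilde M:=[\,M\ \ N\,]$. Since $\tilde M\tilde M^*=I$,
$$L=R+NP_+N^*,\qquad R:=P_+\tilde MP_-\tilde M^*P_+.$$
Thus $0\preceq R\preceq L\preceq R+W$. The rank of $R$ equals that of the Hankel operator of $\tilde M$, so it is at most $2\nu$. We also have $P_+WP_+\preceq L$. Upper bounds on $L_{ii}$ and $\sum_iL_{ii}$ therefore hold pointwise for $W_{ii}$ and $\operatorname{trace}W$.

The real and imaginary parts of the entries of $W$ are rational in $\omega$, of degree at most $2\nu$, with values in $[-1,1]$. Cut the axis wherever a nonconstant one of them equals a multiple of $1/(2m^2)$. This produces at most $cm^4n^2$ intervals, on each of which $W$ varies by at most $1/m$ in norm. Hence there is a step function $W'$ with $W\preceq W'\preceq W+(2/m)I$.

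Set $L':=R+W'$. Then
$$L\preceq L'\preceq4I,\qquad \sum_iL'_{ii}\preceq c\,\Gamma I.\tag{21}$$
Under Assumption 2, formula (7) shows that $L$ commutes with the permutations. Its diagonal blocks then agree along each orbit, which gives
$$L'_{ii}\preceq(c\,\Gamma/m_0)I.\tag{22}$$

Take the scalar components of a basis of the range of $R$, together with $g_1$, and restrict each of them to each interval. Let $\mathcal F$ be the span of the resulting functions. The space $\mathcal F\otimes\mathbb C^m$ has dimension at most $cm^6n^4$, and it reduces $R$, $W'$, and $\Omega\Omega^*$.

On its orthogonal complement, $L'$ is a direct sum of copies of the values of $W'$. Each such value also occurs in the restriction of $W'\preceq L'$ to $\mathcal F\otimes\mathbb C^m$. It therefore suffices to prove goodness for the restriction of $L'$ to this finite-dimensional space.

*3) Concentration.* For independent Hermitian matrices $X_j$ and $\xi>0$, Theorem 3.6 of [26] states that
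$$\mathbf P\Big\{\lambda_{\max}\Big(\sum_jX_j\Big)\ge\epsilon\Big\}\le\mathrm e^{-\xi\epsilon}\operatorname{trace}\exp\Big(\sum_j\log\mathbf E\,\mathrm e^{\xi X_j}\Big).$$
For $Z\succeq0$, we have $\log\mathbf E\,\mathrm e^{-\xi Z}\preceq-\xi\,\mathbf EZ+\tfrac12\xi^2\,\mathbf EZ^2$. Consequently, independent $Z_j\succeq0$ with $\sum_j\mathbf EZ_j=L'$ and $\sum_j\mathbf EZ_j^2\preceq\mu I$ satisfy
$$\mathbf P\Big\{\lambda_{\max}\Big(L'-\sum_jZ_j\Big)\ge\epsilon\Big\}\le cm^6n^4\,\mathrm e^{-\epsilon^2/(2\mu)}.$$
It remains to show that $\mu\le c\,\Gamma/q$ in both constructions.

For random shapes, take $Z_j=q^{-1}L'^{1/2}b_jb_j^*L'^{1/2}$, where the $b_j$ are sign vectors. With matrix units $E_{il}$,
$$\mathbf E[bb^*L'bb^*]=L'+\sum_{i<l}(E_{il}+E_{li})L'(E_{il}+E_{li})\preceq L'+2\Big(\sum_iL'_{ii}\Big)\otimes I.$$
The bound on $\mu$ follows from (21).

For a random subset, take $Z_i=p^{-1}\mathbf 1_{\{i\in\mathcal I\}}L'^{1/2}E_{ii}L'^{1/2}$. Then
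$$\sum_i\mathbf EZ_i^2=p^{-1}L'^{1/2}\operatorname{diag}(L'_{ii})\,L'^{1/2},$$
and the bound follows from (21) and (22). ∎

### F. Proof of Proposition 4

*Part (a).* Divide the states into $k$ groups of size $k$. Let $P_1$ project onto the vectors that are constant on each group. Take $A=2P_1-I$, $B=Q=I$, $r=1$, and $K_0=2P_1$, so that $\kappa=5$.

A subset stabilizes exactly when it meets every group. The groups are missed independently, each with probability $(1-p)^k\ge(1-o(1))k^{-1/2}$. This proves the claim.

*Part (b).* Let $N\ge\max\{2,\log k\}$ be an integer, and let $D=Nk/2$. Index the $2D^2$ states by
$$(i,\varsigma,j)\in(\mathbb Z_N\times\mathbb Z_{k/2})\times\mathbb Z_2\times\mathbb Z_D.$$
Call two sites *twins* if they differ only in $\varsigma$. Let $P_1$ project onto the vectors that depend only on $i$, let $P_2$ project onto the vectors that are odd in $\varsigma$, and let $T$ be the shift in $\mathbb Z_N$. The plant
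$$A=-I+(2I+T/2)P_1,\qquad B=I,\qquad Q=P_2$$
is invariant under all translations.

*A good subset.* On each of the $k/2$ cycles of $T$ in the range of $P_1$, drive one pair of twins with a common signal. This does not excite $P_2x$, so $\Phi_0=P_2/(s+1)$.

Place the $N$ poles of each cycle at $-1$. With $\zeta=2(s-1)$, this replaces $T$ by the companion matrix of $(\zeta+4)^N$, whose coefficients sum to $5^N$. On the axis, $|\zeta|=|\zeta+4|\ge2$, and the cofactors in the resolvent of this companion matrix are at most $c^N|\zeta|^{N-1}$. Hence
$$|\Psi_0(\mathrm i\omega)|_2\le Dc_1^N/|1+\mathrm i\omega|$$
for an absolute constant $c_1\ge2$. With $r=D^{-2}c_1^{-2N}$, we obtain $J_k^\star\le D^2$ and $1/r\le\kappa\le2/r$. Thus $\log\kappa$ is comparable to $N$.

*Subsets without twins.* Let $\mathcal I$ be stabilizing, with $|\mathcal I|\le D/10$ and no twins. Put $B_1=P_1E_{\mathcal I}$, so that $|B_1|_2^2=|\mathcal I|/(2D)\le1/20$.

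Let $w(t)$ be the impulse response from the disturbance to the command, and let $\dot y=-y+w$ with $y(0)=0$. Stability requires
$$P_1+\int_0^\infty\mathrm e^{-(I+T/2)t}B_1w(t)\,\mathrm dt=0.$$
Integrating by parts and expanding the exponential gives
$$P_1=-(2I+T/2)\sum_{j\ge0}(-T/2)^jB_1y_j,\qquad y_j:=\int_0^\infty\frac{t^j\mathrm e^{-t}}{j!}\,y(t)\,\mathrm dt,$$
where $|y_j|_2\le\|y\|$.

Let $P_3$ project onto the part of the range of $P_1$ that is orthogonal to the ranges of $B_1,TB_1,\dots,T^4B_1$. Its rank is at least $D/2$, and it annihilates the terms with $j\le3$. Multiplying by $P_3$ and taking traces yields
$$D/2\le\tfrac5{16}|B_1|_2\,\|y\|,$$
so $\|y\|\ge7D$.

Since there are no twins, $E_{\mathcal I}^*P_2E_{\mathcal I}=I/2$. The state cost is therefore
$$\|\mathrm e^{-t}P_2+P_2E_{\mathcal I}\,y\|^2\ge(7D-D)^2/2=18D^2\ge18J_k^\star.$$

*The random subset.* Let $q\le D/100$. Then $|\mathcal I|>D/10$ with probability at most $0.1$, and $\mathcal I$ contains twins with probability at most $q^2/(4D^2)$. Since $D$ is comparable to $k\log\kappa$, the claim follows. ∎
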